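# Fundamental Limits of Paralyzable Event Detection: Twin Waveforms and the Exponential Cost of Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a free-running detector with paralyzable (Type II) dead time reveals about an arbitrary periodic flux, and how long it takes to reveal it. First, we prove that every flux waveform has an explicit twin that produces the same law of detection times, and that no third waveform does. One twin is brighter than the other in every time bin, except at criticality, where they coincide. We then find, for every waveform, the number of periods needed to estimate it to accuracy $\varepsilon$, given which twin is present. Up to a fixed polynomial in the period, the dead time and the inverse detection rate, this number is $e^{E}/(\varepsilon^2(\varepsilon+\Delta)^2)$. Here $\Delta$ measures the separation of the twins and $E$ is given by an explicit max–min formula. If only the histogram is kept, $E$ is replaced by a second explicit exponent $2H\ge E$. The bounds are nonasymptotic and are attained by estimators that know neither exponent. For a saturating flare, both exponents grow linearly with its duration, and timestamps can reduce the acquisition time to nearly the square root of what a histogram requires. None of these effects occurs with nonparalyzable dead time.

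## I. Introduction

We study the recovery of a periodic photon or particle flux from a detector with paralyzable dead time. In such a detector, every arrival restarts the recovery interval, whether or not it is recorded. This is one of the two standard models of a counter [1], [2]. In the other, nonparalyzable, model, only recorded events cause dead time. Jorgensen and Johnson [3] recently developed the estimation theory of the nonparalyzable model and left the paralyzable one open. Their theory rests on the observer knowing when the detector is active, so that the data are Bernoulli trials at known phases. Under paralysis the state of the detector is hidden, and a silent interval may be either very dark or very bright. We must therefore ask whether the data determine the flux at all, and at what cost.

In Section II, we define the model and describe the law of the detection record. In Section III, we show that the map from waveforms to laws is exactly two-to-one away from a critical set (Theorem 1). We then attach a potential to each waveform and use its valleys to bound from below the acquisition time of any estimator (Theorem 2). In Section IV, we prove a global stability inequality (Theorem 3) and construct estimators that attain the lower bounds (Theorem 4). These results give the sample complexity of every waveform, up to polynomial factors, for timestamps and for histograms. In Section V, we evaluate the exponents for flares that drive the detector past saturation. Proofs are collected in the appendices.

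### A. Examples of paralyzable detection

The paralyzable model is used for Geiger–Müller tubes and pulse pile-up in radiation measurement [2], for passively quenched single-photon avalanche diodes [4], and for photon-counting computed tomography [5]. The flux is periodic whenever a source is pulsed or an experiment is repeated, as in lidar and fluorescence lifetime imaging.

### B. Existing approaches and their limitations

For a constant rate $\lambda$ and dead time $\tau$, the recorded rate is $\lambda e^{-\lambda\tau}$. This function is two-to-one, and the classical interval distribution depends on $\lambda$ only through it [1], [6]. The moments of the counts are also known [5], [7]. For a varying flux, the formula for the expected histogram is standard, and it is used to correct histograms [8] and to fit parametric models. Papanikolaou et al. [4] derive a ranging bound in this way, treating successive counts as independent. To our knowledge, earlier work neither counts the solutions of the inverse problem for a general waveform and dead time nor determines its statistical difficulty.

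### C. Related work

For nonparalyzable dead time, the free-running histogram is sufficient up to boundary terms [3]. Gating improves the information by at most the exponential of the largest flux in one dead time [9, Thm. 4.1]. We show that the paralyzable analogues of both statements fail by factors exponential in the period.

Our proofs use several ideas from other areas. The detection record is an instance of Shearer's measure [10], [11]. The facts that this measure is determined by its marginals, is preserved by thinning, and has void probabilities given by an independence polynomial are known, as are the monotonicity properties we need [11], [12]. Its construction from independent Bernoulli variables of constant rate appears in [13]. For a dead time of one bin, the detection rates form a chain sequence [14], and Theorem 1 reduces to Floquet theory for a three-term recurrence. The fold of the periodic Riccati map [15] and the dominant and subdominant solutions of delay equations [16] are continuous relatives. Our potential is analogous to that of a random walk in a one-dimensional environment [17]. We pass from stability to estimation by the modulus-of-continuity method [18]. The main new step is an estimate that crosses an entire valley of the potential using the probabilities of long silences (Lemma 6), together with a matching lower bound.

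### Notation

Intervals $[a,b]$ consist of integers and are empty if $b<a$. For a periodic sequence, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over one period, and inequalities hold binwise. Total variation distance is denoted by $\mathrm{TV}$. Primed quantities belong to a second waveform $\lambda'$.

## II. Model formulation

### A. Observation model

We use the discrete time bins of [3]. Fix a period $K\ge1$ and a dead time $D\ge1$. A *waveform* is a $K$-periodic sequence $\lambda=(\lambda_t)_{t\in\mathbb Z}$ of positive numbers. Set
$$q_t=e^{-\lambda_t},\qquad p_t=1-q_t,\qquad \omega_t=p_t/q_t .$$
We write $\Lambda(I)=\sum_{t\in I}\lambda_t$, and $\Lambda$ for the total flux in one period.

The incidences $Z_t\sim\mathrm{Ber}(p_t)$ are independent. The detections and their rates are
$$Y_t=Z_t\prod_{j=1}^D(1-Z_{t-j}),\qquad \mu_t=\mathbb E Y_t=p_t\prod_{j=1}^Dq_{t-j}. \tag{1}$$
Let $P_\lambda$ be the law of $(Y_t)$. After $L$ periods, the data are either the *timestamps* $(Y_t)_{0\le t<LK}$ or the *histogram* $S_r=\sum_{\ell=0}^{L-1}Y_{r+\ell K}$, $0\le r<K$.

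Polynomial factors are measured by the single quantity
$$R=\frac{K+D}{m},\qquad m=\min_t\mu_t .$$

### B. Law of the record and silence probabilities

Let $Q(a,b)$, also written $Q(I)$ for $I=[a,b]$, be the probability of no detection in $[a,b]$. It equals $1$ for an empty interval. Call a set of bins *separated* if its points are more than $D$ apart.

**Proposition 1.** *For finite $A$, the moment $\mathbb E\prod_{t\in A}Y_t$ equals $\prod_{t\in A}\mu_t$ if $A$ is separated and zero otherwise. Hence $P_\lambda=P_{\lambda'}$ if and only if $\mu=\mu'$. Moreover, for $a\le b$,*
$$Q(a,b)=Q(a,b-1)-\mu_bQ(a,b-D-1)=Q(a+1,b)-\mu_aQ(a+D+1,b), \tag{2}$$
$$Q(a,b)-Q'(a,b)=\sum_{t=a}^b(\mu'_t-\mu_t)\,Q'(a,t-D-1)\,Q(t+D+1,b). \tag{3}$$

*Proof.* Detections at separated bins depend on disjoint sets of incidences, and two detections cannot be closer. These moments determine the law. By inclusion–exclusion, $Q(a,b)=\sum_A\prod_{t\in A}(-\mu_t)$, summed over separated $A\subseteq[a,b]$. This polynomial is affine in $\mu_t$ with coefficient $-Q(a,t-D-1)Q(t+D+1,b)$, which gives (2). Replacing $\mu_t$ by $\mu'_t$ one bin at a time, from left to right, gives (3). ∎

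### C. Remarks on the modeling assumptions

The dead time is known and deterministic, and the detector is observed in its periodic steady state. A detector switched on at time $0$ reaches this state at time $D$. We place no restriction on $K$, $D$ or the waveform. Our lower bounds concern this unrestricted model, and a correct low-dimensional model of the waveform may make estimation easier.

## III. Identifiability and estimation bounds

### A. Twin waveforms

The inverse problem is governed by the linear recursion
$$d_t=\omega_t\sum_{j=1}^Dd_{t-j}. \tag{4}$$
Up to scale, it has exactly one positive solution for which $d_{t+K}/d_t$ is constant (Appendix A). Denote this solution by $d$ and the constant by $\sigma=\sigma(\lambda)$. Define the *twin* of $\lambda$ by
$$\lambda^*_t=\lambda_t+\log\frac{d_t+\dots+d_{t+K-1}}{d_{t+1}+\dots+d_{t+K}}. \tag{5}$$

**Theorem 1.** *For every waveform $\lambda$, the sequence $\lambda^*$ is a waveform, and*
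$$P_{\lambda'}=P_\lambda\iff\lambda'\in\{\lambda,\lambda^*\}.$$
*In every bin, $\lambda_t^*-\lambda_t$ has the sign of $1-\sigma$. Moreover, $\sigma=e^{\Lambda-\Lambda^*}$, $\lambda^{**}=\lambda$ and $\sigma(\lambda^*)=1/\sigma$.*

We say that $\lambda$ lies on the *dim branch* if $\sigma\le1$ and on the *bright branch* if $\sigma\ge1$. It is *critical* if $\sigma=1$. Each law has exactly one waveform on each branch.

One might expect a separate choice between a low and a high solution each time the flux crosses saturation. Theorem 1 says that there is one choice for the whole waveform. In particular, knowing the flux in a single bin removes the ambiguity. A dim waveform may still lie far above saturation for much of its period.

### B. The potential and its two exponents

The following quantities are computed from the dim twin, so they depend only on the law. Let $\lambda$ be dim, and define
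$$\Delta=1-\sigma,\qquad V_t=\log d_t,\qquad M_t=\max_{s\ge t}V_s .$$
The *potential* $V$ rises over saturated stretches and falls over unsaturated ones, with $V_{t+K}\le V_t$.

For a bin $c$ and a level $z\le M_c$, the *basin* $B(c,z)$ is the largest interval containing $c$ on which $V<z$. It is empty if $V_c\ge z$. It has fewer than $K$ bins, because $V_s\ge z$ for some $s\ge c$, and then also at $s-K,s-2K,\dots$

**Definition 1.** Set
$$H=\max_c\,(M_c-V_c),\qquad E=\max_c\ \min_{z\le M_c}\Big\{2(M_c-z)+\Lambda\big(B(c,z)\big)\Big\}, \tag{6}$$
and, for $J\in\{E,2H\}$,
$$L_J(\lambda,\varepsilon)=\frac{e^{J}}{\varepsilon^2(\varepsilon+\Delta)^2}. \tag{7}$$

The intuition is as follows. An error in the detection rate at $c$ is amplified by up to $e^{M_c-V_c}$ when (1) is inverted. This costs a factor $e^{2H}$ in observation time. With timestamps, we can instead bypass a basin $B$ by measuring how often it is completely silent, an event of probability about $e^{-\Lambda(B)}$. Only the climb from $z$ to $M_c$ then amplifies the error. The exponent $E$ is the best compromise at the worst bin.

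**Proposition 2.** $H-2\log(1/m)\le E\le 2H$.

### C. Lower bounds on estimation

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\lambda$ be any waveform on a given branch, and let $0<\varepsilon\le R^{-C}$. Put $J=E$ for timestamp data and $J=2H$ for histogram data. Then there is a waveform $\lambda'$ on the same branch with*
$$2\varepsilon<\|\lambda'-\lambda\|_1\le R^C\varepsilon$$
*such that the two laws of the data are within total variation $1/4$ whenever*
$$L\le R^{-C}L_J(\lambda,\varepsilon).$$
*For such $L$, every estimator has error greater than $\varepsilon$ with probability at least $3/8$ under one of $\lambda,\lambda'$. On the dim branch we have $\lambda'\le\lambda$, so the same bound holds for estimating the single number $\Lambda$.*

## IV. Estimators attaining the bounds

### A. Stability of the inverse

We compare two laws through their silence probabilities:
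$$\eta(\lambda,\lambda')=\max_{|I|\le K+D}\Big|\sqrt{Q(I)}-\sqrt{Q'(I)}\Big|,$$
where $I$ ranges over intervals. Since $Q(t,t)=1-\mu_t$, we have $\|\mu'-\mu\|_\infty\le2\eta$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\lambda,\lambda'$ lie on the same branch, let $R,\Delta,H,E$ be those of $\lambda$, and put*
$$\kappa=\min\big\{e^{E/2}\eta(\lambda,\lambda'),\ e^{H}\|\mu'-\mu\|_\infty\big\}. \tag{8}$$
*If $\kappa\le R^{-C}$, then*
$$\|\lambda'-\lambda\|_1\big(\|\lambda'-\lambda\|_1+\Delta\big)\le R^C\kappa .$$

The theorem does not assume that $\lambda'$ is close to $\lambda$. The estimators below therefore need no pilot estimate.

### B. Silence-matching and histogram estimators

*Silence-matching estimator.* For each interval $I$ with left endpoint in $[0,K-1]$ and $|I|\le K+D$, consider its translates by whole periods that lie in the observation window. Let $\hat Q(I)$ be the fraction of them that contain no detection. Return a waveform $\hat\lambda$ on the given branch that minimizes
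$$\max_I\Big|\sqrt{Q_{\hat\lambda}(I)}-\sqrt{\hat Q(I)}\Big| \tag{9}$$
to within $L^{-1/2}$.

*Histogram estimator.* Put $\hat\mu_r=S_r/L-\sqrt{10K/L}$ and solve the convex program
$$\text{minimize }\sum_{r=0}^{K-1}\lambda_r\quad\text{subject to}\quad\log(1-e^{-\lambda_r})-\sum_{j=1}^D\lambda_{r-j}\ge\log\hat\mu_r\ \text{ for all }r. \tag{10}$$
Return the solution for the dim branch and its twin for the bright branch.

Either estimator returns an arbitrary waveform when its definition does not apply.

**Theorem 4.** *There is an absolute constant $C$ such that, for every waveform $\lambda$ on the given branch and every $0<\varepsilon\le R^{-C}$,*
$$L\ge R^CL_J(\lambda,\varepsilon)\quad\Longrightarrow\quad P_\lambda\big(\|\hat\lambda-\lambda\|_1\le\varepsilon\big)\ge0.9 .$$
*Here $J=E$ for the silence-matching estimator and $J=2H$ for the histogram estimator.*

Theorems 2 and 4 identify (7) as the sample complexity at each waveform, up to factors $R^{\pm C}$. If the branch is unknown, the pair of twins can be estimated at the same cost. For a fixed noncritical waveform the error decreases as $L^{-1/2}$. At a critical waveform the optimal rate is $L^{-1/4}$, and (7) describes the whole transition between these rates.

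## V. Application to saturating flares

For $s>0$, let $g(s)$ be the solution of
$$(e^s-1)\sum_{j=1}^De^{-jg(s)}=1 .$$
The function $g$ is continuous and increasing, and it vanishes at the saturation level $\log(1+1/D)$. Theorem 1 with $K=1$ gives $g(s)=s-s^*$, where $s^*$ is the twin of the constant flux $s$.

**Corollary 1.** *Fix $D$ and a piecewise continuous function $f$ of period $1$, bounded between positive constants. Let $\lambda_t=f(t/K)$ and $\mathcal V(x)=\int_0^xg(f(x'))\,dx'$, and suppose $\mathcal V(1)<0$. Define $\mathcal H$ and $\mathcal E$ by (6) on the real line, using suprema and infima, with $\mathcal V$ in place of $V$ and $\int_Bf$ in place of $\Lambda(B)$. Then $\lambda$ is dim for large $K$, and as $K\to\infty$,*
$$\Delta\to1,\qquad H/K\to\mathcal H,\qquad E/K\to\mathcal E .$$
*For $\varepsilon\le R^{-C}$, the sample complexity is therefore $e^{K\mathcal E+o(K)}/\varepsilon^2$ with timestamps and $e^{2K\mathcal H+o(K)}/\varepsilon^2$ with a histogram.*

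Consider a flare of level $s_1$ above saturation that occupies a fraction $\beta$ of the period. Let the background level $s_0$ be below saturation, with $\beta g(s_1)<(1-\beta)|g(s_0)|$. The potential then has one V-shaped valley per period, of depth $\beta g(s_1)$. A basin whose level is $y$ above the bottom contains flux $\chi y$, where
$$\chi=\frac{s_0}{s_0^*-s_0}+\frac{s_1}{s_1-s_1^*}.$$
The maximum in (6) is attained at the bottom, and we obtain
$$\mathcal H=\beta(s_1-s_1^*),\qquad \mathcal E=\mathcal H\min\{2,\chi\}.$$

Thus recovery is exponentially expensive in the duration of the flare, even though every bin registers detections at a rate bounded away from zero. There is also a transition in the value of timestamps. For $\chi\ge2$ the histogram attains the optimal exponent, while for $\chi<2$ it is exponentially suboptimal. As $s_0\to0$ and $s_1\to\infty$, we have $\chi\to1$, and timestamps halve the exponent.

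In the limit of fine bins, $Ds$ and $Ds^*$ give the same value of $xe^{-x}$. On a dark background, the transition then occurs at $\log4$ photons per dead time. For a flare of $3$ photons per dead time on a background of $0.1$, each dead time of flare duration adds about $5.64$ to the histogram exponent and $3.08$ to the timestamp exponent.

These costs are specific to free-running paralyzable detection. A nonparalyzable detector is observably active with probability at least $m$ in each bin, so empirical frequencies achieve accuracy $\varepsilon$ in $R^{C}/\varepsilon^2$ periods. The same is true of a paralyzable detector behind a shutter that blocks the $D$ bins before each observed bin. A shutter therefore shortens the acquisition of a flare by an exponential factor.

## VI. Conclusion

A paralyzable detector determines a periodic flux up to one binary choice. The time needed to recover the flux is given by (7), with an exponent that can be read from the valleys of an explicit potential. The probabilities of long silences attain this exponent, while histogramming can double it.

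Several questions remain. We have not optimized the power of $R$, so the bounds identify exponents and rates but do not give numerical acquisition times. We do not know whether the timestamp exponent can be attained in polynomial computation time, since (9) is not a convex objective. Random dead times and partially paralyzable detectors fall outside Proposition 1 and require further ideas.

## Appendix A: A conserved quantity and the proof of Theorem 1

Throughout the appendices, $X\lesssim Y$ means $X\le R^CY$ for an absolute constant $C$. We write $X\asymp Y$ for the two-sided bound, and $O_R(Y)$ for a term whose absolute value is $\lesssim Y$. A quantity is *small* if it is at most $R^{-C}$ for a sufficiently large absolute $C$. Since $R\ge2$, this notation absorbs absolute constants.

Define $u_0=1$ and $u_t=q_tu_{t-1}$ for $t\in\mathbb Z$. Then (1) is equivalent to
$$u_t=u_{t-1}-\mu_tu_{t-D-1}. \tag{11}$$
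Conversely, a positive solution of (11) is strictly decreasing. If $u_{t+K}/u_t$ is constant, it defines a waveform with rates $\mu$.

By (1), $p_t\ge m$, and every product of $D$ consecutive $q_t$ is at least $m$. Hence $p_t\asymp q_t\asymp\omega_t\asymp1$, and $u_t\asymp u_s$ for $|t-s|=O(D)$. The same holds for any waveform with rates at least $m/2$.

Recursion (4) advances a window of $D$ values by one period through a nonnegative matrix. A nonzero nonnegative window produces positive values from the next bin on, so a power of this matrix is positive. The Perron–Frobenius theorem gives the existence and uniqueness of $d$. It also shows that every real solution with multiplier $\sigma$ is a multiple of $d$.

The same argument with time reversed gives a positive sequence $y$, with $y_{t+K}/y_t$ constant, such that
$$y_t=\sum_{j=1}^D\omega_{t+j}y_{t+j}. \tag{12}$$
For any real sequence $v$, define
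$$\delta_t=v_{t-1}-v_t,\qquad w_t=\sum_{n=t+1}^{t+D}\omega_ny_n\,(v_{n-D-1}-v_t).$$
Equivalently,
$$v_t=\sum_{j=1}^D\alpha_{t,j}v_{t-j}-\frac{w_t}{y_t},\qquad \alpha_{t,j}=\frac{\omega_{t+D+1-j}\,y_{t+D+1-j}}{y_t}. \tag{13}$$
The weights $\alpha_{t,j}$ sum to one over $j$.

**Lemma 1.** *(a) Put $x_t=\mu'_t/\mu_t-1$. The sequence $u'=uv$ satisfies (11) at $t$ with rate $\mu'_t$ if and only if*
$$\delta_t-\omega_t\sum_{j=1}^D\delta_{t-j}=\omega_tx_tv_{t-D-1}.$$
*In that case,*
$$w_t-w_{t-1}=\omega_ty_tx_tv_{t-D-1}. \tag{14}$$
*(b) For $s<t$, $d_t/d_s\le e^{\Lambda([s+1,t])}/m$. For $|t-s|=O(D)$, $d_t\asymp d_s$ and $y_t\asymp y_s$. In particular, $\alpha_{t,j}\gtrsim1$.*

*(c) We have $y_{t+K}=y_t/\sigma$, and $y$ can be scaled so that $y_t\asymp1/d_t$ for all $t$.*

*Proof.* (a) Dividing the recursion for $u'$ by $u_{t-1}$ gives
$$q_tv_t=v_{t-1}-p_t(1+x_t)v_{t-D-1},$$
which rearranges to the first claim. By (12),
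$$y_{t-1}+\omega_{t+D}y_{t+D}=y_t+\omega_ty_t. \tag{15}$$
Substituting this in the definition of $w$ gives $w_t-w_{t-1}=y_t(\delta_t-\omega_t\sum_j\delta_{t-j})$.

(b) The window sums $A_t=d_t+\dots+d_{t-D+1}$ satisfy $d_t=\omega_tA_{t-1}$ and $A_t\le A_{t-1}/q_t$. Therefore $d_t/d_s\le(p_t/p_s)e^{\Lambda([s+1,t])}$. In the other direction, $d_t\ge\omega_td_s$ for $s<t\le s+D$. The sequence $\omega_ty_t$ solves (4) with time reversed, so the same arguments apply to it.

(c) Choose $v$ with $\delta=d$. By (a),
$$w_t=\sum_{n=t+1}^{t+D}\omega_ny_n\sum_{r=n-D}^td_r$$
is a positive constant. Hence the multipliers of $d$ and $y$ are reciprocal. Scale $y$ so that this constant is one, and use (b). ∎

We use the scaling in (c) from now on.

**Lemma 2.** *Suppose that $v_t=\sum_{j=1}^D\alpha_{t,j}v_{t-j}-F_t$ for $t\ge1$, where the weights sum to one and are at least $\alpha>0$. Then*
$$v_t=\sum_{r=1-D}^0\pi_{t,r}v_r-\sum_{r=1}^t\gamma_{t,r}F_r,$$
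*where $\pi$ and $\gamma$ depend only on the weights, $\pi_{t,\cdot}$ is a probability vector, and $\alpha\le\gamma_{t,r}\le1$. If $v^+$ and $v^-$ are the maximum and minimum of $v$ on $[1-D,0]$, then*
$$v^-+\alpha(v_0-v^-)\le\sum_r\pi_{t,r}v_r\le v^+-\alpha(v^+-v_0). \tag{16}$$

*Proof.* Run a walk from $t$ that jumps from $s$ to $s-j$ with probability $\alpha_{s,j}$, and stop it at the first nonpositive site. Let $\pi_{t,\cdot}$ be its final distribution and $\gamma_{t,r}$ the probability that it visits $r$. The representation follows by induction. For $0\le r<t$, the walk must visit $[r+1,r+D]$, and from there it jumps to $r$ with probability at least $\alpha$. Thus $\gamma_{t,r}\ge\alpha$ and $\pi_{t,0}\ge\alpha$. The latter gives (16). ∎

*Proof of Theorem 1.* Let $v_t=d_{t+1}+\dots+d_{t+K}$. Then $\delta_t=(1-\sigma)d_t$ solves (4). By Lemma 1(a), $uv$ is a positive solution of (11). It defines the waveform (5), which therefore has rates $\mu$. The sign of $\lambda^*_t-\lambda_t=\log(v_{t-1}/v_t)$ is that of $1-\sigma$. Summing over a period gives $\Lambda^*-\Lambda=-\log\sigma$.

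Conversely, let $\lambda'$ have rates $\mu$, and put $v=u'/u$. Then $v>0$ and $v_{t+K}=\rho v_t$, where $\rho=e^{\Lambda-\Lambda'}$. By (14), $w$ is constant. Also $w_{t+K}=(\rho/\sigma)w_t$.

Suppose first that $w=0$, and choose $n$ with $nK\ge D$. Apply (13) and (16) at the bins $nK$ steps after those attaining $v^+$ and $v^-$. This gives
$$\rho^nv^+\le v^+-\alpha(v^+-v_0),\qquad\rho^nv^-\ge v^-+\alpha(v_0-v^-).$$
Hence $\rho=1$ and $v^+=v^-$. It follows that $v$ is constant and $\lambda'=\lambda$.

Suppose now that $w\ne0$. Then $\rho=\sigma$, and $\delta$ is a nonzero solution of (4) with multiplier $\sigma$. Thus $\delta=kd$ for some $k\ne0$, and
$$(1-\sigma)v_t=v_t-v_{t+K}=k(d_{t+1}+\dots+d_{t+K}).$$
It follows that $\sigma\ne1$ and $\lambda'=\lambda^*$.

Applying this classification to $\lambda^*$ gives $\lambda^{**}=\lambda$, and then $\sigma(\lambda^*)=e^{\Lambda^*-\Lambda}$. ∎

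*Proof of Proposition 2.* Taking $z=V_c$ in (6) gives $E\le2H$. If $B(c,z)=[a,b]$ is nonempty, Lemma 1(b) gives
$$z-V_c\le V_{b+1}-V_c\le\Lambda(B(c,z))+2\log(1/m).$$
The resulting bound on $z-V_c$ is trivial for an empty basin. Adding $M_c-z\le2(M_c-z)$ and maximizing over $c$ proves the lower bound. ∎

## Appendix B: Silence probabilities and continuity of the twin

Define $\lambda^a_t=\log\big(Q(a,t-1)/Q(a,t)\big)$, which is zero for $t<a$. By (2), for $t\ge a$ it satisfies
$$\ell_t=-\log\Big(1-\mu_t\exp\sum_{j=1}^D\ell_{t-j}\Big). \tag{17}$$
So do $\lambda$ itself and the logarithmic decrements of any positive solution of (11). The right side increases with $\mu_t$ and with each $\ell_{t-j}$. In particular, $\lambda^a_t\le\lambda_t$.

**Lemma 3.** *Let $\mu'$ be periodic with $0<\mu'\le\mu$. There is a dim waveform $\lambda'$ with rates $\mu'$, and it lies below every waveform whose rates are at least $\mu'$. Moreover,*
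$$0\le\log\frac{Q'(a,b)}{Q(a,b)}\le\sum_{t=a}^b(\mu_t-\mu'_t)G_t(a,b),\qquad G_t(a,b)=\frac{Q(a,t-D-1)Q(t+D+1,b)}{Q(a,b)}. \tag{18}$$

*Proof.* Solve (17) with rates $\mu'$ and zero values before $a$. By induction, the solution exists and lies below every waveform with rates at least $\mu'$. It increases as $a\to-\infty$. The limit is positive, periodic and solves (17), so it is a waveform $\lambda'$ with rates $\mu'$. It lies below its own twin and is therefore dim.

Now use the rates $\mu'+\theta(\mu-\mu')$ for $\theta\in[0,1]$. Nonnegative, nondecreasing, convex functions of $\theta$ are closed under sums, products, exponentiation, and $h\mapsto-\log(1-h)$ when $h<1$. By (17) and induction, every $\lambda^a_t$ is such a function. Hence so is $-\log Q(a,b)=\sum_{t=a}^b\lambda_t^a$. Its increase over $[0,1]$ is at most its derivative at $\theta=1$, which is the sum in (18). ∎

**Lemma 4.** *For every waveform with rates at least $m/2$ and all $a\le b$,*
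$$Q(a,b)\asymp e^{-\Lambda([a,b])}\,\frac{d_a+\dots+d_b}{d_a}.$$

*Proof.* Let $v_t=Q(a,t)u_{a-1}/u_t$. By (2) and Lemma 1(a), the increments $v_t-v_{t-1}$ solve (4) for $t\ge a$. On $[a-D,a-1]$ they equal $p_tu_{a-1}/u_t\asymp1\asymp d_t/d_a$. Since (4) has positive coefficients, the comparison $v_t-v_{t-1}\asymp d_t/d_a$ persists for all later $t$ with the same constants. Sum it, starting from $v_{a-1}=1$. ∎

The potential crosses the level $z$ at both ends of a nonempty basin $B=B(c,z)$. By Lemmas 1 and 4,
$$d_t\asymp e^z\ \text{ within }O(D)\text{ bins of either end of }B,\qquad Q(B)\asymp e^{-\Lambda(B)}. \tag{19}$$

In the next lemma and in the proof of Theorem 3, we may assume $K\ge D$. Indeed, replace $K$ by its least multiple that is at least $D$. This changes $R$, $\Delta$ and $\|\cdot\|_1$ only by polynomial factors, and it leaves the twins, $H$ and $E$ unchanged. The proofs use $\eta$ only on intervals no longer than the new period, which the original definition of $\eta$ covers.

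**Lemma 5.** *If $\|\lambda'-\lambda\|_1$ is small, then $\|\lambda'^*-\lambda^*\|_1\lesssim\|\lambda'-\lambda\|_1$.*

*Proof.* Let $\theta=\|\log(\omega'/\omega)\|_1\lesssim\|\lambda'-\lambda\|_1$. Put $\phi=d'/d$, scaled so that $\phi_0=1$. Its multiplier is $\rho=\sigma'/\sigma$, and
$$\phi_t=\frac{\omega'_t}{\omega_t}\sum_{j=1}^D\frac{\omega_td_{t-j}}{d_t}\,\phi_{t-j}.$$
The weights inside the sum add to one and are at least some $\alpha\gtrsim1$. By induction, $\phi_t$ is within a factor $e^{\pm\theta}$ of $\sum_r\pi_{t,r}\phi_r$ for $1\le t\le K$. Thus (16) gives
$$\rho\phi^+\le e^\theta\big(\phi^+-\alpha(\phi^+-1)\big),\qquad\rho\phi^-\ge e^{-\theta}\big(\phi^-+\alpha(1-\phi^-)\big).$$
These inequalities imply first $|\log\rho|\le\theta$ and then $\phi^\pm=1+O_R(\theta)$. Hence $\phi_t=1+O_R(\theta)$ on $[0,2K]$, and the claim follows from (5). ∎

## Appendix C: Proofs of the upper bounds

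In the next two lemmas, $\lambda$ is dim, $\lambda'$ is a waveform with $\mu'\ge m/2$, and $\eta=\eta(\lambda,\lambda')$. The sequence $u'$ may be *any* real solution of (11) with rates $\mu'$ on the indicated interval, and $w$ is formed from $v=u'/u$.

**Lemma 6 (crossing a basin).** *Let $B=[a,b]$ be a nonempty basin at level $z$ with $\eta\le e^{-\Lambda(B)/2}$. Let $u'$ solve the recursion on $B$, and let $\bar v$ be the maximum of $|v|$ on $[a-D-1,b]$. Then*
$$|w_b-w_{a-1}|\lesssim\bar v\,\eta\,e^{\Lambda(B)/2-z}.$$

*Proof.* Put $\psi_{t+D+1}=y_t/u_t$. Using $\mu_tu_{t-D-1}=\omega_tu_t$, equation (15) becomes
$$\psi_t=\psi_{t+1}-\mu_t\psi_{t+D+1},$$
which is (11) with time reversed. Equation (14) becomes
$$w_b-w_{a-1}=\sum_{t\in B}(\mu'_t-\mu_t)\,u'_{t-D-1}\,\psi_{t+D+1}. \tag{20}$$
We compare this sum with (3).

By (2), the response of the primed recursion to a unit impulse at $n$ is $s\mapsto Q'(n+D+1,s)\mathbf 1\{s\ge n\}$. Treating the nonconstant part of the initial data as impulses gives, for $a-1\le s\le b$,
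$$u'_s=u'_{a-1}Q'(a,s)-\sum_{n=a}^{a+D-1}\mu'_n(u'_{n-D-1}-u'_{a-1})\,Q'(n+D+1,s)\,\mathbf 1\{s\ge n\}.$$
Hence there are coefficients $\xi_i$, $i\in[a,a+2D]$, with $|\xi_i|\lesssim\bar vu_a$, such that for $t\in B$,
$$U_t:=\sum_{i\le t}\xi_iQ'(i,t-D-1)=u'_{\max(t-D-1,\,a-1)}.$$
With time reversed, there are coefficients $\zeta_j$, $j\in[b-2D,b]$, with $|\zeta_j|\lesssim\psi_b$, such that for $t\in B$,
$$\Psi_t:=\sum_{j\ge t}\zeta_jQ(t+D+1,j)=\psi_{\min(t+D+1,\,b+1)}.$$
Identity (3) now gives
$$\sum_{i\le j}\xi_i\zeta_j\big(Q(i,j)-Q'(i,j)\big)=\sum_{t\in B}(\mu'_t-\mu_t)U_t\Psi_t. \tag{21}$$

The right sides of (20) and (21) differ only at bins within $D$ of an end of $B$. By (19), each such term is $\lesssim\eta\bar vu_t\psi_t\asymp\eta\bar vy_t\asymp\eta\bar ve^{-z}$.

On the left side of (21), Lemma 4 and (19) give $Q(i,j)\lesssim e^{-\Lambda(B)}$. Therefore
$$|Q(i,j)-Q'(i,j)|\le\eta\big(2\sqrt{Q(i,j)}+\eta\big)\lesssim\eta e^{-\Lambda(B)/2}.$$
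Finally, $u_a\psi_b\asymp y_bu_a/u_b\asymp e^{\Lambda(B)-z}$. Combining these bounds proves the lemma. ∎

**Lemma 7.** *Suppose that $\kappa$ in (8) is small and that $V_s=M_s$. Let $u'$ solve the recursion on $[s+1,s+K]$, and let $\bar v$ be the maximum of $|v|$ on $[s-D,s+K]$. Then*
$$|w_t-w_s|\lesssim\kappa\,\bar v\,y_t\qquad(s\le t\le s+K).$$

*Proof.* Suppose first that $\kappa=e^H\|\mu'-\mu\|_\infty$. For $c\le t$ we have $V_c\ge M_c-H\ge V_t-H$. The claim follows by summing (14).

Otherwise $\kappa=e^{E/2}\eta$. For each $c\in[s+1,t]$, let $z_c$ attain the minimum in (6). Put $z'_c=\min(z_c,V_t)$ and $B_c=B(c,z'_c)$. Since $M_c\ge V_t$, we have $V_t-z'_c\le M_c-z_c$. Since also $B_c\subseteq B(c,z_c)$,
$$V_t-z'_c+\Lambda(B_c)/2\le E/2. \tag{22}$$
The basin $B_c$ contains neither $s$ nor $t$, because $V_s\ge V_t\ge z'_c$.

If $B_c$ is nonempty, (22) and $\kappa\le1$ allow us to apply Lemma 6. The change of $w$ across $B_c$ is then $\lesssim\kappa\bar ve^{-V_t}$. If $B_c$ is empty, replace it by $\{c\}$. In this case $V_c\ge z'_c$, so (14) and (22) give the same bound.

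Any two of the resulting intervals are nested or disjoint. The maximal ones therefore partition $[s+1,t]$ into at most $K$ pieces. Sum over them and use $y_t\asymp e^{-V_t}$. ∎

*Proof of Theorem 3.* By Lemma 5, it suffices to treat two dim waveforms. If $\kappa=0$, Theorem 1 applies, so let $\kappa>0$ be small. Then $\mu'\ge m/2$. Move the origin to a bin where $V=M$, and scale $d$ so that $V_0=M_0=0$. Then $y_0\asymp1$, and $y_t\gtrsim1$ for $t\ge0$. Put $\rho=e^{\Lambda-\Lambda'}$.

*Step 1: $\Lambda'-\Lambda\lesssim\sqrt\kappa$.* Let $\tilde u$ equal $u$ on $[-D,0]$ and solve (11) with rates $\mu'$ for $t\ge1$. Put $v=\tilde u/u$, so that $w_0=0$. For $n\ge1$, let $\bar v$ be the maximum of $|v|$ on $[-D,2nK]$.

We have $V_{jK}=M_{jK}$, and $y_{jK}\lesssim y_t$ for $t\ge jK$. Applying Lemma 7 to successive periods therefore gives $|w_t|\lesssim n\kappa\bar vy_t$ for $0\le t\le2nK$. By (13) and Lemma 2,
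$$|v_t-1|\lesssim n^2\kappa\bar v .$$
We can thus choose an integer $n\asymp\kappa^{-1/2}$ for which $|v_t-1|\le\bar v/4$. Then $2/3\le v_t\le4/3$ throughout $[-D,2nK]$.

The logarithmic decrements of $\tilde u$ solve (17) with rates $\mu'$ and positive initial values. They therefore dominate $(\lambda')^1_t$ on $[1,2nK]$, and
$$\frac{Q'(1,2nK)}{Q'(1,nK)}\ge\frac{\tilde u_{2nK}}{\tilde u_{nK}}\ge\tfrac12e^{-n\Lambda}.$$
By Lemma 4, the left side is $\asymp e^{-n\Lambda'}(1+\sigma'^n)$. Since $\lambda'$ is dim, $\sigma'\le1$. Hence $n(\Lambda'-\Lambda)\lesssim1$, as claimed.

*Step 2: comparison over one period.* Now let $u'$ be the solution belonging to $\lambda'$, and put $v=u'/u$. Then $v_0=1$ and $v_{t+K}=\rho v_t$. On $[-D,0]$ we have $v\asymp1$, so $|w_0|\lesssim1$.

Let $\bar v$ be the maximum of $v$ on $[-D,K]$. Lemmas 2 and 7 give $\bar v\lesssim1+\kappa\bar v$. Thus $\bar v\lesssim1$, and in particular $\rho\lesssim1$. The same lemmas now give, for $1\le t\le K$,
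$$v_t=\sum_r\pi_{t,r}v_r-k_tw_0+O_R(\kappa),\qquad k_t=\sum_{r=1}^t\frac{\gamma_{t,r}}{y_r}\asymp1. \tag{23}$$
Apply this one period after the bins attaining $v^+$ and $v^-$. By (16), for some $k,k'\asymp1$,
$$(\rho-1)v^++\alpha(v^+-1)+kw_0\le O_R(\kappa),$$
$$(1-\rho)v^-+\alpha(1-v^-)-k'w_0\le O_R(\kappa).$$
Here $v^-\le1\le v^+$ and $v^\pm\asymp\alpha\asymp1$. These two inequalities therefore imply
$$|w_0|+(v^+-v^-)\lesssim|1-\rho|+\kappa,\qquad|1-\rho|\lesssim|w_0|+\kappa. \tag{24}$$

*Step 3: periodicity.* We have $w_K=(\rho/\sigma)w_0$ and $y_K=y_0/\sigma$. Lemma 7 at $t=K$ gives $|w_0||\rho-\sigma|\lesssim\kappa$. By (24),
$$|1-\rho|\,|\rho-\sigma|\lesssim\kappa .$$
If $\rho\ge1$, this implies $(1-\rho)^2\lesssim\kappa$. If $\rho<1$, Step 1 gives the same bound. Since $\Delta\le|1-\rho|+|\rho-\sigma|$, we conclude that
$$|1-\rho|\big(|1-\rho|+\Delta\big)\lesssim\kappa .$$
Finally, (23) and (24) give $|v_t-1|\lesssim|1-\rho|+\kappa$ on $[0,K]$, and this bound is small. Hence
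$$\|\lambda'-\lambda\|_1=\sum_{t=1}^K|\log(v_t/v_{t-1})|\lesssim|1-\rho|+\kappa,$$
which completes the proof. ∎

*Proof of Theorem 4.* Each $\hat Q(I)$ averages at least $L/2$ indicators of mean $Q(I)$. Each indicator is independent of all but $O_R(1)$ of the others. Thus $\operatorname{Var}\hat Q(I)\lesssim Q(I)/L$, and
$$\mathbb E\Big(\sqrt{\hat Q(I)}-\sqrt{Q(I)}\Big)^2\le\frac{\operatorname{Var}\hat Q(I)}{Q(I)}\lesssim\frac1L .$$
There are $K(K+D)$ intervals. By Markov's inequality, with probability at least $0.9$ the objective (9) is $\lesssim L^{-1/2}$ at the true waveform. On this event, $\eta(\lambda,\hat\lambda)\lesssim L^{-1/2}$.

For the histogram, Proposition 1 shows that distinct $Y_t$ have nonpositive covariance, so $\operatorname{Var}S_r\le L$. By Chebyshev's inequality, with probability at least $0.9$,
$$\mu-2\sqrt{10K/L}\le\hat\mu\le\mu .$$
On this event $\hat\mu>0$. By Lemma 3, the solution of (10) is the dim waveform with rates $\hat\mu$.

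In both cases $\kappa\lesssim e^{J/2}L^{-1/2}$. If $L\ge R^CL_J$ with $C$ large, then $\kappa$ is small. Theorem 3 shows that $X=\|\hat\lambda-\lambda\|_1$ satisfies $X(X+\Delta)\le\varepsilon(\varepsilon+\Delta)$. Hence $X\le\varepsilon$. ∎

## Appendix D: Proofs of the lower bounds and of Corollary 1

*Proof of Theorem 2.* First let $\lambda$ be dim. Choose a bin $c$ attaining $E$ in (6) for timestamp data, or attaining $H$ for histogram data. Put
$$h=M_c-V_c,\qquad x=R^{C_1}\varepsilon(\varepsilon+\Delta)e^{-h}.$$
The absolute constant $C_1$ is fixed in Step 1. We then take $C$ large enough that $xe^h$ is small.

Let $\mu'_t=(1-x)\mu_t$ for $t\equiv c\pmod K$, and $\mu'_t=\mu_t$ otherwise. Lemma 3 gives a dim waveform $\lambda'\le\lambda$ with these rates. Write $X=\|\lambda'-\lambda\|_1=\Lambda-\Lambda'$.

*Step 1: the waveforms are separated.* Suppose that $X$ is small. Let $v$ be $u'/u$, scaled so that $v_c=1$, and let $\rho=e^X$. Then $v=1+O_R(X)$ on $[c-D-1,c+K]$.

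By (14), $w$ is constant on $[c,c+K-1]$. This interval contains a bin $s$ with $V_s=M_c$. Hence
$$|w_c|=|w_s|\lesssim Xy_s\asymp Xe^{-M_c}.$$
Also $w_{c-1}=w_{c-K}=(\sigma/\rho)w_c$. Equation (14) at $c$ therefore gives
$$xe^{-V_c}\asymp|w_c|\,|1-\sigma/\rho|\lesssim X(X+\Delta)e^{-M_c}.$$
Thus $R^{C_1}\varepsilon(\varepsilon+\Delta)\lesssim X(X+\Delta)$, with an implied constant independent of $C_1$. For any prescribed absolute $C_0\ge1$, we can therefore choose $C_1$ so that
$$X>R^{C_0}\varepsilon\ge2\varepsilon. \tag{25}$$
If $X$ is not small, (25) holds simply because $\varepsilon\le R^{-C}$.

*Step 2: silence probabilities.* In this step and the next, $c$ attains $E$. Let $a\le c\le b$, and put
$$n=b-a+1,\qquad z=\min\Big\{\max_{[a,c]}V,\ \max_{[c,b]}V\Big\},\qquad B=B(c,z).$$
Then $z\le M_c$ and $B\subseteq[a,b]$. Lemmas 1(b) and 4 give
$$G_c(a,b)\lesssim\frac{Q(a,c)Q(c,b)}{Q(a,b)}\asymp\frac{(\sum_{r=a}^cd_r)(\sum_{r=c}^bd_r)}{d_c\sum_{r=a}^bd_r}\le ne^{z-V_c}. \tag{26}$$

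The interval $[a,b]$ contains at least $(n-K-2D)_+/(D+1)$ separated bins that are more than $D$ away from $B$. Their outcomes are independent of each other and of the outcomes in $B$. By (19),
$$Q(a,b)\lesssim e^{-\Lambda(B)}(1-m)^{(n-K-2D)_+/(D+1)}.$$
The choice of $c$ gives $2(z-V_c)-\Lambda(B)\le2h-E$. There are $n$ intervals of length $n$ containing $c$, so
$$\sum_{a\le c\le b}n\,Q(a,b)G_c(a,b)^2\lesssim e^{2h-E}\sum_{n\ge1}n^4(1-m)^{(n-K-2D)_+/(D+1)}\lesssim e^{2h-E}.$$
Put $\Gamma(a,b)=Q(a,b)\log^2\big(Q'(a,b)/Q(a,b)\big)$. By (18), the Cauchy–Schwarz inequality and periodicity, for every $L$,
$$\sum_{0\le a\le b<LK}\Gamma(a,b)\lesssim Lx^2e^{2h-E}. \tag{27}$$

*Step 3: the timestamps are indistinguishable.* Given $Y_0,\dots,Y_{t-1}$, let $a$ be the last detection time plus $D+1$, or $a=0$ if there has been no detection. If $a>t$, then $Y_t=0$ under both laws. Otherwise, independence of the incidences shows that the conditional probability of $Y_t=0$ is
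$$Q(a,t)/Q(a,t-1)=e^{-\lambda^a_t},$$
and likewise under $\lambda'$.

The primed conditional detection probability lies in $[\mu'_t,p'_t]\subseteq[m/2,1-m]$. The conditional Kullback–Leibler divergence is therefore $\lesssim(\lambda^a_t-(\lambda')^a_t)^2$. Under $P_\lambda$, a given value $a\le t$ has probability at most $Q(a,t-1)\le Q(a,t)/m$. Its contribution to the chain rule is thus $\lesssim\Gamma(a,t-1)+\Gamma(a,t)$.

By (27), the divergence between the two records is
$$\lesssim Lx^2e^{2h-E}\asymp L/L_E(\lambda,\varepsilon).$$
Pinsker's inequality gives the required bound on total variation.

*Step 4: the histograms are indistinguishable.* Here $h=H$. By Proposition 1, erasing each detection of phase $c$ independently with probability $x$ turns $P_\lambda$ into $P_{\lambda'}$.

Select $n_0=\lceil L/(2D+1)\rceil$ observed bins of phase $c$ that are more than $2D$ apart. Call a selected bin $t$ *free* if $Z_r=0$ whenever $0<|r-t|\le D$. These events are independent, and each has probability at least $m^2$. At a free bin, $Y_t=Z_t$, and no other outcome depends on $Z_t$.

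Condition on the set of free bins, whose size we call $n$, and on all incidences at the other bins. The two histograms then agree outside phase $c$. Their counts at phase $c$ have the forms
$$s+W\qquad\text{and}\qquad s-A+W',$$
where $s\le L$ is fixed, $W\sim\mathrm{Bin}(n,p_c)$, and $W'\sim\mathrm{Bin}(n,(1-x)p_c)$ is independent of $A\sim\mathrm{Bin}(s,x)$.

Pinsker's inequality gives $\mathrm{TV}(W,W')\lesssim x\sqrt L$. By unimodality, $\mathrm{TV}(W,W+1)$ is the largest binomial point mass, which is $\lesssim(n+1)^{-1/2}$. The conditional distance is therefore at most
$$\mathrm{TV}(W,W')+\mathbb E[A]\,\mathrm{TV}(W,W+1)\lesssim x\sqrt L+\frac{xL}{\sqrt{n+1}}.$$
Since $n$ is binomial, $\mathbb E(n+1)^{-1}\le1/(n_0m^2)$. Averaging over the conditioning bounds the distance by $O_R(x\sqrt L)$, and $x\sqrt L\asymp(L/L_{2H})^{1/2}$.

*Step 5: the waveforms are close.* In the histogram case, $\kappa\le xe^h$ directly. In the timestamp case, (18) and (26) show that $\log(Q'(I)/Q(I))\lesssim xe^h$ is small for $|I|\le K+D$. Hence
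$$\big(\sqrt{Q'(I)}-\sqrt{Q(I)}\big)^2\lesssim\Gamma(I).$$
Equation (27) with $L=D+2$ now gives $\eta^2\lesssim x^2e^{2h-E}$. In both cases $\kappa\lesssim\varepsilon(\varepsilon+\Delta)$, so Theorem 3 gives $X\lesssim\varepsilon$.

*Step 6: conclusion.* For the bright branch, apply the construction to the dim twin and take the twins of both waveforms. The laws are unchanged. Lemma 5 preserves the upper bound on their distance. Applied in the reverse direction, it turns (25) into a distance greater than $2\varepsilon$, provided $C_0$ was chosen large enough.

On either branch, the events of being within $\varepsilon$ of $\lambda$ and of $\lambda'$ are disjoint. The two error probabilities therefore sum to at least $1-\mathrm{TV}\ge3/4$. On the dim branch $\Lambda-\Lambda'=X>2\varepsilon$, so the same argument applies to estimators of $\Lambda$. ∎

*Proof of Corollary 1.* The detection rates are bounded below, so $R=O(K)$. Suppose that $s\le\lambda_t\le s'$ on an interval starting at $a$. Comparing $d$ with the exponential solutions of (4) for the constant fluxes $s$ and $s'$ gives, on that interval,
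$$g(s)(t-a)-O(\log K)\le V_t-V_a\le g(s')(t-a)+O(\log K).$$
Divide the period into finitely many intervals on which $f$ has arbitrarily small oscillation. It follows that $V_t-V_0=K\mathcal V(t/K)+o(K)$, uniformly on $[-K,2K]$. Hence $\sigma\to0$ and $H/K\to\mathcal H$.

Up to rounding of endpoints, a basin of either potential lies inside the corresponding basin of the other once its level is lowered by $o(K)$. Lowering the level costs $o(K)$ in (6). The Riemann sums of $f$ converge uniformly over intervals of length at most one, so $E/K\to\mathcal E$. Theorems 2 and 4 give the last assertion. ∎

## References

[1] W. Feller, "On probability problems in the theory of counters," in *Courant Anniversary Volume*. Interscience, 1948, pp. 105–115.

[2] G. F. Knoll, *Radiation Detection and Measurement*, 4th ed. Wiley, 2010.

[3] F. J. N. Jorgensen and S. G. Johnson, "Fundamental bounds and efficient estimation for dead-time-constrained event detection, with application to single-photon lidar," arXiv:2605.23210, 2026.

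[4] V. K. Papanikolaou, D. Bozanis, F. Tarhouni, G. K. Karagiannidis, C. Masouros, and R. Schober, "Optical ISAC with single-photon avalanche diode (SPAD) arrays," arXiv:2610.26007, 2026.

[5] "Covariance of photon-counting CT under paralyzable pulse pileup: Count-count and count-integral correlations and their implications for spectral imaging," arXiv:2612.30908, 2026.

[6] J. W. Müller, "Interval densities for extended dead times," Report BIPM-112.

[7] D. F. Yu and J. A. Fessler, "Mean and variance of single photon counting with deadtime," *Phys. Med. Biol.*, vol. 45, 2000.

[8] P. B. Coates, "Analytical corrections for dead time effects in the measurement of time-interval distributions," *Rev. Sci. Instrum.*, vol. 63, 1992.

[9] F. J. N. Jorgensen and S. G. Johnson, "Optimal gating for dead-time-constrained single-photon detectors," arXiv:2610.17421, 2026.

[10] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, 1985.

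[11] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[12] A. E. Holroyd and T. M. Liggett, "Finitely dependent coloring," arXiv:1403.2448, 2014.

[13] P. Mathieu and C. Temmel, "K-independent percolation on trees," arXiv:1103.1291, 2011.

[14] T. S. Chihara, *An Introduction to Orthogonal Polynomials*. Gordon and Breach, 1978.

[15] H. P. McKean and J. C. Scovel, "Geometry of some simple nonlinear differential operators," *Ann. Scuola Norm. Sup. Pisa*, vol. 13, 1986.

[16] J. Diblík and N. Koksch, "Positive solutions of the equation $\dot x(t)=-c(t)x(t-\tau)$ in the critical case," *J. Math. Anal. Appl.*, vol. 250, 2000.

[17] Ya. G. Sinai, "The limiting behavior of a one-dimensional random walk in a random medium," *Theory Probab. Appl.*, vol. 27, 1982.

[18] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.
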